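# Is there an optimal shape of a fin for three-dimensional heat conduction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the heat flux through a fin whose temperature solves the three-dimensional Laplace equation, with constant convective coefficients. The inlet and the outlet are two fixed equal coaxial discs. The fin is any bounded Lipschitz open set that lies between their planes, contains the cylinder joining them, and has lateral surface at most $S$. No symmetry or topology is imposed. We prove that there is no optimal fin when $S$ exceeds a finite critical value: maximizing sequences accumulate surface on the rim of the inlet. In this regime, fins with negligible surface within distance $s$ of the rim miss the optimal value by at least $(c+o(1))/|\log s|$, and we construct fins showing that our constant $c$ is sharp. Nonexistence does not extend to all $S$. When $S$ exceeds the surface of the cylinder by a small amount $\varepsilon$, there is a unique optimal fin. It is axisymmetric, and its gain over the cylinder is asymptotic to an explicit multiple of $\varepsilon\log^2\varepsilon$.

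**Keywords:** heat conduction, shape optimization, Robin condition, surface constraint, concentration.

**AMS classification:** 49Q10, 35J25, 49Q20.

## 1 Introduction

A fin cools a hot component by conducting heat to a surface in contact with a fluid. Additional surface helps only if it stays warm, and it has a cost in manufacturing and in friction. A designer who is given a fixed amount of surface must therefore decide where to put it.

The classical theory of optimal fins, due to E. Schmidt and Duffin [7] and revisited in [2], assumes that the temperature is constant on each cross-section. It also neglects the slope of the profile when computing the surface. Snider and Kraus [13] observed that grooves become advantageous once the slope is taken into account. Marck, Nadin and Privat [10] made this rigorous for a one-dimensional model of axisymmetric fins. By packing small oscillations next to the inlet, they proved that the flux is unbounded at fixed volume. At fixed lateral surface $S$, they stated that no optimal fin exists, that the same oscillations are maximizing, and that the optimal value is affine in $S$ (see Remark 2). A related eigenvalue problem is studied in [11].

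The one-dimensional approximation is doubtful for such oscillating shapes. For this reason, the last section of [10] proposes to maximize the flux for the Laplace equation in three dimensions, with fixed inlet and outlet. We know of no previous result on this problem under a surface constraint. Among neighboring works, Della Pietra, Nitsch and Trombetti [6] optimize a similar Robin energy, mainly for layers of constant thickness. Claret and Rozanova-Pierrat [5] obtain optimal interfaces for a heat transmission problem, in classes of uniformly regular domains endowed with general boundary measures.

Our purpose is to determine how far the picture drawn in [10] extends to three dimensions. We work with fins that contain a fixed cylinder and lie between its end planes, and we obtain three results.

- Above a finite critical surface $S^*$, no optimal fin exists and the optimal value is exactly affine in $S$.
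- In that regime, oscillations of a single size are not maximizing. The extra surface must be spread over a growing number of scales, and the optimal value can be approached only at a logarithmic rate. We find this rate with its sharp constant.
- For $S$ close to the surface of the cylinder, an optimal fin exists. It is unique and axisymmetric, and the optimal value leaves that of the cylinder with infinite slope.

We do not decide existence for intermediate values of $S$.

Section 2 presents the model and the cost functional. The design problem and the results are stated in Sections 3.1 and 3.2, and the proofs occupy Sections 3.3 and 3.4. Section 4 contains some consequences and open questions.

## 2 Modeling of a three-dimensional fin

### 2.1 The temperature model

We use cylindrical coordinates $(x,r,\theta)$, and we write $|A|$ for the area of a surface $A$. Fix $a_0,\ell>0$ and set
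$$
\Omega_0=\{0<x<\ell,\ r<a_0\},\qquad \Gamma_i=\{x=0,\ r\le a_0\},\qquad \Gamma_o=\{x=\ell,\ r\le a_0\}.
$$
A *fin* is a set $\Omega$ such that

- $(\mathbf H_1)$ $\Omega$ is a bounded open subset of the slab $\{0<x<\ell\}$ with Lipschitz boundary;
- $(\mathbf H_2)$ $\Omega$ contains $\Omega_0$.

The second assumption is the non-collapsing condition $a\ge a_0$ of [10]. The lateral boundary is $\Gamma=\Gamma(\Omega)=\partial\Omega\setminus(\Gamma_i\cup\Gamma_o)$. It is contained in $\{r\ge a_0\}$ and may include parts of the two end planes. We put $\operatorname{surf}(\Omega)=|\Gamma|$. This is at least $S_c=2\pi a_0\ell$, because the radial projection of $\{r\ge a_0\}$ onto $\{r=a_0\}$ is $1$-Lipschitz.

Let $k$ be the conductivity, and let $h>0$ and $h_r\ge0$ be the convective coefficients of the side and of the tip. Set $\kappa=h/k$ and $\kappa_r=h_r/k$. The inlet is at temperature $T_d$ and the fluid at $T_\infty<T_d$. The reduced temperature $u_\Omega=(T-T_\infty)/(T_d-T_\infty)$ is the weak solution of
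$$
\Delta u=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\Gamma_i,\qquad \partial_\nu u+\kappa u=0\ \text{ on }\Gamma,\qquad \partial_\nu u+\kappa_r u=0\ \text{ on }\Gamma_o. \tag{1}
$$
It satisfies $0\le u_\Omega\le1$.

The *rim* is the circle $\{x=0,\ r=a_0\}$. Around it we use polar coordinates
$$
x=\rho\sin\vartheta,\qquad r=a_0-\rho\cos\vartheta,\qquad 0\le\vartheta\le\pi.
$$
Thus $\vartheta=0$ on the inlet and $\vartheta\ge\pi/2$ on $\Gamma$. We write $R_t=\{\rho\le t,\ x\ge0\}$ and $t_0=\min(a_0,\ell)/4$.

### 2.2 The cost functional $F(\Omega)$

The heat entering through the inlet is $k(T_d-T_\infty)F(\Omega)$, where $F(\Omega)=\kappa\int_\Gamma u_\Omega+\kappa_r\int_{\Gamma_o}u_\Omega$. Testing (1) with $1-u_\Omega$ gives
$$
F(\Omega)=\min_{u=1\text{ on }\Gamma_i}J(\Omega,u),\qquad J(\Omega,u)=\int_\Omega|\nabla u|^2+\kappa\int_\Gamma u^2+\kappa_r\int_{\Gamma_o}u^2. \tag{2}
$$
Moreover, every $u\in H^1(\Omega)$ equal to $1$ on $\Gamma_i$ satisfies
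$$
J(\Omega,u)-F(\Omega)=J(\Omega,u-u_\Omega). \tag{3}
$$

Call $v$ a *test function* if it is Lipschitz on the closed slab, takes values in $[0,1]$, and vanishes on $\Gamma_i$. Since the rim has zero capacity, $1-u_\Omega$ is an $H^1$ limit of test functions. Hence the *loss* $D(\Omega)=\kappa\operatorname{surf}(\Omega)-F(\Omega)$ satisfies
$$
D(\Omega)=\sup_vQ(\Omega,v),\qquad Q(\Omega,v)=\kappa\int_\Gamma(2v-v^2)-\int_\Omega|\nabla v|^2-\kappa_r\int_{\Gamma_o}(1-v)^2, \tag{4}
$$
where $v$ ranges over test functions. Taking $v=0$ shows that
$$
D_*=\inf\{D(\Omega):\ \Omega\text{ is a fin}\}\ge-\kappa_r\pi a_0^2 .
$$

Cutting and gluing may destroy the Lipschitz property, so we need an auxiliary class. A *block* is a compact subset $K$ of the closed slab that contains $\Omega_0$ and whose perimeter satisfies $P(K)=|\partial K|<\infty$. We define $\Gamma(K)$ and $\operatorname{surf}(K)$ as above, $D(K)$ by (4), and $F(K)=\kappa\operatorname{surf}(K)-D(K)$.

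**Lemma 1.** *For every block $K$ there are fins $\Omega_n$ converging to $K$ in $L^1$ such that*
$$
\operatorname{surf}(\Omega_n)\to\operatorname{surf}(K),\qquad \liminf F(\Omega_n)\ge F(K),
$$
*and $\limsup|\Gamma(\Omega_n)\cap R_s|\le|\Gamma(K)\cap R_s|$ for every $s>0$. In particular $D(K)\ge D_*$.*

*Proof.* We use the following theorem of T. Schmidt [12]. If $O$ is bounded and open and $P(O)=|\partial O|<\infty$, then for every $\eta>0$ there is a smooth open set $O_\eta\Subset O$ such that $P(O_\eta)\le P(O)+\eta$ and $O\setminus O_\eta$ lies within distance $\eta$ of $\partial O$.

Apply it to the complement of $K$ in a large ball, and use the lower semicontinuity of the perimeter near the sphere. We obtain smooth open sets $G_n\supset K$ shrinking to $K$, with $\limsup P(G_n)\le P(K)$. By Sard's theorem, a small translation makes $\partial G_n$ transversal to both end planes. The intersection $\Omega_n$ of $G_n$ with the slab is then a fin.

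The slab is convex, so $P(\Omega_n)\le P(G_n)$, and therefore $P(\Omega_n)\to P(K)$. It follows that the area measures converge weakly, which gives the assertions about areas.

Given $\eta>0$, choose $X\in C^1_c(\mathbb R^3,\mathbb R^3)$ with $|X|\le1$ and $\int_{\partial K}(1-X\cdot\nu)\le\eta$. Let $u=1-v$, with $v$ a test function. The divergence theorem applied to $u^2X$ gives
$$
\int_{\partial\Omega_n}u^2\ge\int_{\partial K}u^2-\eta-\int_{\Omega_n\setminus K}\Big(\|\operatorname{div}X\|_\infty+\kappa+\frac{|\nabla u|^2}{\kappa}\Big).
$$
Thus $J(\Omega_n,u)\ge J(K,u)-\kappa\eta-o(1)$, uniformly in $u$. Take the infimum over $u$, then let $n\to\infty$ and $\eta\to0$. ∎

## 3 Optimal design problem with a lateral surface constraint

### 3.1 The optimal design problem

> **Optimal design problem.** *Given $S>S_c$, determine*
> $$V(S)=\sup\{F(\Omega):\ \Omega\text{ is a fin and }\operatorname{surf}(\Omega)\le S\}, \tag{5}$$
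> *and decide whether the supremum is attained.*

**Remark 1.** Components that do not contain $\Omega_0$ can be discarded without changing $F$, so requiring connectedness does not change the problem. The formulation suggested in [10] also mentions simple connectedness, which we do not impose. This makes no difference in Theorem 3, where the maximizer is simply connected. Theorems 1 and 2 concern the unrestricted class.

**Remark 2.** We use no theorem of [10]. In fact, the affine formula in Theorem 2 of its arXiv version cannot hold for all parameters. The end radii are free there, and for $h_r>0$ the one-dimensional flux of a cylinder of radius $S/(2\pi\ell)$ grows quadratically in $S$.

### 3.2 Main results: nonexistence, rate of approximation and existence

The parameters $a_0,\ell,\kappa>0$ and $\kappa_r\ge0$ are arbitrary and fixed. All thresholds and constants may depend on them.

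**Theorem 1.** *There is a finite number $S^*>S_c$ such that, for every $S>S^*$, Problem (5) has no solution and*
$$
V(S)=\kappa S-D_*.
$$
*Moreover, every maximizing sequence satisfies $\liminf|\Gamma(\Omega_n)\cap R_t|\ge S-S^*$ for every $t>0$.*

The number $S^*$ is defined in (9) below. The next theorem shows how close to the rim the extra surface must go.

**Theorem 2.** *Let $S>S^*$, and let $s_n>0$ tend to $0$. Every sequence of fins with $\operatorname{surf}(\Omega_n)\le S$ and $|\Gamma(\Omega_n)\cap R_{s_n}|\to0$ satisfies*
$$
\liminf_{n\to\infty}\ |\log s_n|\,\big(V(S)-F(\Omega_n)\big)\ \ge\ \frac{\kappa^2(S-S^*)^2}{4a_0}. \tag{6}
$$
*There is such a sequence for which the limit exists and equality holds.*

The restriction to large surfaces in Theorem 1 cannot be removed.

**Theorem 3.** *There is $\varepsilon_0>0$ such that, for $S_c<S<S_c+\varepsilon_0$, Problem (5) has exactly one solution. It has lateral surface $S$ and is of the form $\{0<x<\ell,\ r<a(x)\}$, with $a\in C^1([0,\ell])$ and $a(0)=a(\ell)=a_0$. Furthermore,*
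$$
V(S_c+\varepsilon)-F(\Omega_0)\sim\frac{4\kappa^2a_0}{9\pi^2}\,\varepsilon\log^2\varepsilon\qquad\text{as }\varepsilon\to0. \tag{7}
$$

**Remark 3.** The idea of storing surface in small teeth near the inlet comes from [10]. Here their widths form a geometric progression, and we attach them to a given fin by Widman's hole-filling argument [14]. In the proof of Theorem 3, we replace an arbitrary competitor by a regular one through an $L^1$ penalization. This is inspired by the selection principle of Cicalese and Leonardi [4] and by [1].

### 3.3 Proof of Theorems 1 and 2 (large surfaces)

**Step 1. The cost of placing surface near the rim.**

**Lemma 2.** *Let $\Omega$ be a fin and $\delta=D(\Omega)-D_*$. For $0<s<t\le t_0$, the area $m=|\Gamma\cap\{s<\rho\le t\}|$ satisfies*
$$
\kappa^2m^2\le(\delta+Ct)\big(4a_0\log(t/s)+\kappa m+C\big), \tag{8}
$$
*with $C$ independent of $\Omega$, $s$ and $t$.*

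*Proof.* Choose $t'\in(t,2t)$ with $|\partial\Omega\cap\{\rho=t'\}|=0$. Then $K=\overline\Omega\cup R_{t'}$ is a block. Its lateral boundary agrees with $\Gamma$ outside $R_{t'}$, and $|\Gamma(K)\cap R_{t'}|\le Ct$.

Let $\zeta$ equal $1$ on $[s,t]$, vanish outside $[s/2,2t]$, and be affine on the two remaining intervals. The test function $f=\zeta(\rho)\min(2\vartheta/\pi,1)$ equals $1$ on $\Gamma\cap\{s<\rho\le t\}$. Since $r\le a_0$ for $\vartheta\le\pi/2$, its energy in the slab satisfies
$$
\int|\nabla f|^2\le2\pi a_0\cdot\frac4{\pi^2}\cdot\frac\pi2\log\frac ts+C=4a_0\log\frac ts+C=:\mathcal E .
$$

Take a test function $v$ and $\tau\in[0,1]$, and put $w=\max(v,\tau f)$. Then $|\nabla w|^2\le|\nabla v|^2+\tau^2|\nabla f|^2$, and $w=v$ on $\Gamma_o$. The function $z\mapsto2z-z^2$ is nonnegative and increasing on $[0,1]$, so
$$
D(\Omega)\ge Q(\Omega,w)\ge Q(K,v)-Ct+\kappa m(2\tau-\tau^2)-\tau^2\mathcal E .
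$$
Take the supremum over $v$ and use $D(K)\ge D_*$. The choice $\tau=\kappa m/(\kappa m+\mathcal E)$ gives (8). ∎

**Step 2. The critical surface.** Define
$$
A(t)=\sup\Big\{\limsup_{n\to\infty}|\Gamma(\Omega_n)\setminus R_t|:\ \Omega_n\text{ fins},\ D(\Omega_n)\to D_*\Big\},\qquad S^*=\lim_{t\downarrow0}A(t). \tag{9}
$$
The function $A$ is nonincreasing, and $S^*\ge S_c$ by radial projection.

The test function $\min(1,\operatorname{dist}(\cdot,\Gamma_i)/t_0)$ gives $\kappa|\Gamma\setminus R_{t_0}|\le D(\Omega)+C$. Set $t_j=2^{-j}t_0$. If $\delta\le1$, then (8) implies
$$
|\Gamma\cap\{t_{j+1}<\rho\le t_j\}|\le C\big(\sqrt\delta+\sqrt{t_j}\big). \tag{10}
$$
Sum over $j<p$ and let $\delta\to0$. We get $A(t_p)\le C+C\sum_j\sqrt{t_j}$ for every $p$, so $S^*<\infty$.

For the rest of this subsection we fix $S>S^*$, and constants may depend on $S$.

**Step 3. A cascade of teeth.**

**Lemma 3.** *There are constants $C_1>0$ and $q\in(0,1)$ with the following property. Let $\Omega$ be a fin, and let $t\le t_0$ satisfy $|\partial\Omega\cap\{\rho=t\}|=0$. Let $N\ge1$ be an integer, $\sigma=2^{-N-1}t$, $0<s<\sigma$, and $0<m\le S-|\Gamma\setminus R_t|$. Then there is a block $K\subset\overline\Omega\cup R_t$ such that $|\Gamma(K)\cap R_s|=2\pi a_0s$ and*
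$$
0\le\operatorname{surf}(K)-|\Gamma\setminus R_t|-m\le C_1t, \tag{11}
$$
$$
D(K)\le D(\Omega)+\frac{\kappa^2m^2}{4(a_0-\sigma)\log(\sigma/s)}+C_1(t+q^N). \tag{12}
$$

*Proof.* Put $L=\log(\sigma/s)$. For a large integer $n$, define
$$
\varphi(x)=\frac m{2\pi a_0n}\operatorname{dist}\Big(\frac nL\log\frac xs,\ \mathbb Z\Big)\quad\text{on }[s,\sigma],
$$
and $\varphi=0$ elsewhere. This profile has $n$ teeth of equal height. On $(s,\sigma)$ its absolute slope is $p(x)=m/(2\pi a_0Lx)$, which does not depend on $n$, while $\|\varphi\|_\infty\to0$ as $n\to\infty$. Set
$$
K=\big(\overline\Omega\setminus R_t\big)\ \cup\ \{2\sigma\le\rho\le t,\ x\ge0\}\ \cup\ \big(R_{2\sigma}\cap\{r\le a_0+\varphi(x)\}\big).
$$

For large $n$ this is a block. Its lateral boundary consists of $\Gamma\setminus R_t$, the toothed surface $\Gamma'=\{s<x<\sigma,\ r=a_0+\varphi(x)\}$, and pieces of total area at most $Ct$. The area element of $\Gamma'$ lies between $a_0p\,dx\,d\theta$ and $(a_0+\|\varphi\|_\infty)(1+p)\,dx\,d\theta$. Since $\iint a_0p\,dx\,d\theta=m$, we obtain (11) for large $n$. Inside $R_s$ the block coincides with the closed cylinder.

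To prove (12), it suffices to consider test functions with $Q(K,v)\ge Q(K,0)$. They satisfy $\int_K|\nabla v|^2\le C$. We estimate separately the contribution of the teeth and that of the rest.

*The teeth.* By the Cauchy–Schwarz inequality,
$$
\iint p(x)\,\big|v(x,a_0+\varphi(x),\theta)-v(x,a_0,\theta)\big|\,dx\,d\theta\le C\|p\|_\infty\|\varphi\|_\infty^{1/2}.
$$
We may therefore fix $n$, independently of $v$, so that
$$
\int_{\Gamma'}v\le\frac m{2\pi L}\int_0^{2\pi}\!\!\int_s^\sigma v(x,a_0,\theta)\,\frac{dx}x\,d\theta+Ct .
$$
Since $v=0$ on the inlet, integration along the quarter circle $\rho=x$ gives $v(x,a_0,\theta)\le x\int_0^{\pi/2}|\nabla v|\,d\vartheta$. Let $e=\int_{\Omega_0\cap R_\sigma}|\nabla v|^2$. The volume element is $r\rho\,d\rho\,d\vartheta\,d\theta$, with $r\ge a_0-\sigma$. By Cauchy–Schwarz, the double integral is at most $\big(\pi^2Le/(a_0-\sigma)\big)^{1/2}$. Maximizing over $e$, we get
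$$
2\kappa\int_{\Gamma'}v-e\le\frac{\kappa^2m^2}{4(a_0-\sigma)L}+Ct. \tag{13}
$$

*The rest of the fin.* For $0\le j\le N$, let $\rho_j=2^{j+1}\sigma$ and $e_j=\int_{K\cap\{2\sigma<\rho<\rho_j\}}|\nabla v|^2$. For $j<N$, let $\zeta_j(\rho)$ vanish below $\rho_j$, equal $1$ above $\rho_{j+1}$, and be affine in between.

The half circles of radius $\rho\in[2\sigma,t]$ lie in $K$, and $v$ vanishes at one end of each. Poincaré's inequality on them gives an absolute constant $C_2>1$ such that
$$
\int_{K\cap\{\rho_j<\rho<\rho_{j+1}\}}|\nabla(\zeta_jv)|^2\le C_2(e_{j+1}-e_j).
$$
Since $\Omega\setminus R_{2\sigma}\subset K$, it follows that
$$
\int_\Omega|\nabla(\zeta_jv)|^2\le\int_{K\setminus R_{2\sigma}}|\nabla v|^2+\big[C_2(e_{j+1}-e_j)-e_{j+1}\big].
$$
Set $q=1-1/C_2$. If the bracket is positive for every $j$, then $e_j<qe_{j+1}$ for every $j$. In that case $e_1\le Cq^N$, and the bracket for $j=0$ is at most $Cq^N$. In all cases, some $j$ makes the bracket at most $Cq^N$. For this $j$,
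$$
Q(K,v)\le Q(\Omega,\zeta_jv)+C(t+q^N)+2\kappa\int_{\Gamma'}v-e .
$$
Together with (4) and (13), this proves (12). ∎

**Step 4. Construction of maximizing sequences and nonexistence.** Let $s\to0$ and $\Lambda=|\log s|$. Take $t=\Lambda^{-2}$ and $N=\lfloor\sqrt\Lambda\rfloor$. By (9), there is a fin $\Omega$ with $D(\Omega)\le D_*+t$ for which $|\Gamma\setminus R_t|$ differs from $A(t)$ by at most $t$.

Increase $t$ slightly so that $|\partial\Omega\cap\{\rho=t\}|=0$. Since $R_t$ is closed, this changes $|\Gamma\setminus R_t|$ by as little as we wish. Apply Lemma 3 with
$$
m=S-|\Gamma\setminus R_t|-(C_1+1)t\ \longrightarrow\ S-S^* .
$$
We have $S-Ct\le\operatorname{surf}(K)<S$, $\log(\sigma/s)\sim\Lambda$ and $t+q^N=o(1/\Lambda)$. Lemma 1 now provides a fin $\Omega^s$ with $\operatorname{surf}(\Omega^s)\le S$, $|\Gamma(\Omega^s)\cap R_s|\le4\pi a_0s$, and
$$
F(\Omega^s)\ge\kappa S-D_*-\frac{\kappa^2(S-S^*)^2+o(1)}{4a_0|\log s|}. \tag{14}
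$$

On the other hand, every admissible fin satisfies
$$
\kappa S-D_*-F(\Omega)=\kappa\big(S-\operatorname{surf}(\Omega)\big)+\big(D(\Omega)-D_*\big), \tag{15}
$$
and both terms on the right are nonnegative. Hence $V(S)=\kappa S-D_*$.

Along any maximizing sequence, (15) shows that $\operatorname{surf}(\Omega_n)\to S$ and $D(\Omega_n)\to D_*$. By (9), $\liminf|\Gamma(\Omega_n)\cap R_t|\ge S-S^*$ for all $t>0$. A constant sequence cannot have this property, so there is no maximizer. This proves Theorem 1, except for the strict inequality $S^*>S_c$, which follows from Theorem 3.

**Step 5. The lower bound.** Let $(\Omega_n)$ be as in Theorem 2 and $\Lambda_n=|\log s_n|$. Passing to a subsequence, we may assume that $\Lambda_n(V(S)-F(\Omega_n))\to c<\infty$. By (15),
$$
\operatorname{surf}(\Omega_n)\to S,\qquad \delta_n:=D(\Omega_n)-D_*\le\frac{c+o(1)}{\Lambda_n}.
$$
Let $j_n$ be the first index with $t_{j_n}\le\Lambda_n^{-2}$. Then $j_n=O(\log\Lambda_n)$, so $j_n\sqrt{\delta_n}\to0$. For each fixed $p$, summing (10) over $p\le j<j_n$ gives
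$$
\limsup|\Gamma(\Omega_n)\setminus R_{t_{j_n}}|\le A(t_p)+C\sqrt{t_p}.
$$
Letting $p\to\infty$, we see that this upper limit is at most $S^*$. Therefore $m_n=|\Gamma(\Omega_n)\cap\{s_n<\rho\le t_{j_n}\}|$ satisfies $\liminf m_n\ge S-S^*$. Lemma 2 gives
$$
\kappa^2m_n^2\le(\delta_n+C\Lambda_n^{-2})(4a_0\Lambda_n+C),
$$
whence $\kappa^2(S-S^*)^2\le4a_0c$. This is (6). By (14), the fins $\Omega^{s_n}$ achieve equality, and Theorem 2 is proved. ∎

### 3.4 Proof of Theorem 3 (small surfaces)

In this subsection $S=S_c+\varepsilon$, and $G(\varepsilon)$ denotes the right-hand side of (7). All error terms are uniform over fins with $\operatorname{surf}(\Omega)\le S$.

Let $\Sigma=(0,\ell)\times\mathbb R/2\pi\mathbb Z$, with variable $y=(x,\theta)$. To a Lipschitz function $\varphi\ge0$ vanishing on $\partial\Sigma$ we associate the *graph fin*
$$
\Omega_\varphi=\{0<x<\ell,\ r<a_0+\varphi(y)\}.
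$$
Its lateral area element is $W(\varphi,\nabla\varphi)\,dy$, where
$$
W(z,p)=\sqrt{(a_0+z)^2(1+p_1^2)+p_2^2}.
$$

**Step 1. The temperature of the cylinder.** Let $u_0=u_{\Omega_0}$ and $g(x)=u_0(x,a_0)$. We claim that
$$
g'(x)=-\frac{2\kappa}\pi\log\frac\ell x+O(1)\qquad\text{on }(0,\ell). \tag{16}
$$
Let $\mu_n=(n-\frac12)\pi/\ell+O(1/n)$ be the positive roots of $\mu\cos\mu\ell+\kappa_r\sin\mu\ell=0$. The function $\bar u(x)=1-\kappa_rx/(1+\kappa_r\ell)$ satisfies both end conditions, and $\int_0^\ell\bar u\sin\mu_nx\,dx=1/\mu_n$. Separation of variables gives
$$
u_0=\bar u(x)-\sum_{n\ge1}c_n\sin(\mu_nx)\frac{I_0(\mu_nr)}{I_0(\mu_na_0)},\qquad c_n=\frac{\kappa}{\mu_n\Big(\kappa+\mu_n\frac{I_1(\mu_na_0)}{I_0(\mu_na_0)}\Big)\int_0^\ell\sin^2\mu_nx\,dx},
$$
where $I_0$ and $I_1$ are modified Bessel functions. Since $I_1(z)/I_0(z)=1+O(1/z)$, we have $c_n\mu_n=\frac{2\kappa}{\pi(n-1/2)}+O(n^{-2})$. Claim (16) then follows from the identity
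$$
\sum_{n\ge1}\frac{\cos\big((n-\frac12)\pi x/\ell\big)}{n-\frac12}=\log\cot\frac{\pi x}{4\ell}.
$$

**Step 2. Upper bound on the optimal value.** Let $\operatorname{surf}(\Omega)\le S$ and $B=\Omega\setminus\overline{\Omega_0}$. Apply the divergence theorem to the fields $w(x)\min(r/a_0,a_0/r)e_r$ and $\min(r/a_0,1)e_r$. For continuous $w$, this gives
$$
\int_\Gamma w(x)\frac{a_0}r\nu_r=2\pi a_0\int_0^\ell w,\qquad \int_B\frac1r=\int_\Gamma\nu_r-S_c\le\varepsilon. \tag{17}
$$
In particular $\int_\Gamma(1-a_0\nu_r/r)\le\varepsilon$, and therefore
$$
\int_\Gamma(1-\nu_r^2)\le2\varepsilon,\qquad\int_\Gamma\Big(1-\frac{a_0}r\Big)\le\varepsilon. \tag{18}
$$

We first bound the volume of $B$. Put $\eta=\varepsilon^{1/5}$. By (17), the part of $B$ in $\{r<a_0+2\eta\}$ has volume at most $(a_0+2\eta)\varepsilon$. Hence $|B\cap\{r=r_1\}|\le C\varepsilon/\eta$ for some $r_1\in(a_0+\eta,a_0+2\eta)$. By (18), the set $B\cap\{r>r_1\}$ then has perimeter at most $C\varepsilon/\eta$. The isoperimetric inequality yields
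$$
\operatorname{vol}(B)\le a_0\varepsilon+C\varepsilon^{6/5}. \tag{19}
$$

Next, let $b(x)$ be the area of the section of $B$ at height $x$, and let $\Gamma_x$ be the part of $\Gamma$ below that height. Projecting $\Gamma\setminus\Gamma_x$ radially, we find $|\Gamma_x|\le2\pi a_0x+\varepsilon$. By (18), for almost every $x$,
$$
b(x)=-\int_{\Gamma_x}\nu_x\le\sqrt{2\varepsilon(2\pi a_0x+\varepsilon)}. \tag{20}
$$

Define $E(\Omega)=\int_Bg'(x)^2$, and split this integral at $x=\varepsilon^{1/3}/|\log\varepsilon|$. By (16) and (20), the lower part is $O(\varepsilon|\log\varepsilon|^{1/2})$. In the upper part, $|g'|\le(\frac{2\kappa}{3\pi}+o(1))|\log\varepsilon|$. Thus (19) gives
$$
E(\Omega)\le(1+o(1))\,G(\varepsilon). \tag{21}
$$

Finally, let $U=u_0(x,\min(r,a_0))$. By (17) with $w=g^2$,
$$
J(\Omega,U)-F(\Omega_0)-E(\Omega)=\kappa\int_\Gamma g^2\Big(1-\frac{a_0}r\nu_r\Big)\in[0,\kappa\varepsilon]. \tag{22}
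$$
Since $F(\Omega)\le J(\Omega,U)$, the upper bound in (7) follows.

**Step 3. A matching example.** Let $s=\varepsilon^{1/3}|\log\varepsilon|$ and $\varphi(x)=\alpha\operatorname{dist}(x,\mathbb R\setminus(s,2s))$. Choose $\alpha>0$ so that $\Omega=\Omega_\varphi$ has lateral surface $S$, that is,
$$
\varepsilon=\tfrac\pi2\alpha s^2\sqrt{1+\alpha^2}+2\pi a_0s\big(\sqrt{1+\alpha^2}-1\big).
$$
Then $\alpha\sim2\varepsilon/(\pi s^2)=o(s)$, $\operatorname{vol}(B)\sim a_0\varepsilon$, and $E(\Omega)\sim G(\varepsilon)$.

Put $f=u_\Omega-U$, so that $|f|\le1$ and $f=0$ on $\Gamma_i$. Testing the equations for $u_\Omega$ and $u_0$ with $f$, we obtain
$$
J(\Omega,f)=-\int_Bg'\,\partial_xf-\kappa\Big(\int_\Gamma gf-\int_{\Gamma(\Omega_0)}gf\Big).
$$
Integration along radial segments bounds the modulus of the last parenthesis by $\varepsilon+\operatorname{vol}(B)^{1/2}\|\nabla f\|_2$. On $B$, the function $g'$ differs from the constant $-\frac{2\kappa}\pi\log(\ell/s)$ by $O(1)$. Moreover,
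$$
\Big|\int_B\partial_xf\Big|=\Big|\int_{\Gamma\cap\{s<x<2s\}}f\nu_x\Big|\le C\alpha s^{3/4}\|f\|_{L^4(\Gamma)}\le C\varepsilon^{7/12}\|\nabla f\|_2 .
$$
Here the trace constant is uniform, because these domains are uniformly bi-Lipschitz to $\Omega_0$.

Altogether $J(\Omega,f)\le C\varepsilon+C\sqrt\varepsilon\,\|\nabla f\|_2$, so $J(\Omega,f)\le C\varepsilon$. By (3) and (22), $F(\Omega)\ge F(\Omega_0)+E(\Omega)-C\varepsilon$. This completes the proof of (7).

**Step 4. The value of unused surface.** The following lemma will give both existence and uniqueness.

**Lemma 4.** *For every $\lambda>0$, the following holds when $\varepsilon$ is small enough. If a graph fin $\Omega=\Omega_\varphi$ satisfies $\operatorname{surf}(\Omega)\le S$ and*
$$
V(S)\le F(\Omega)+\lambda\big(S-\operatorname{surf}(\Omega)\big), \tag{23}
$$
*then $\operatorname{surf}(\Omega)=S$, and hence $\Omega$ solves (5).*

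*Proof.* Suppose that $d=S-\operatorname{surf}(\Omega)>0$. Since $d\le\varepsilon$, relations (7) and (21)–(23) imply
$$
E(\Omega)\sim G(\varepsilon),\qquad J(\Omega,U)-F(\Omega)=o(G(\varepsilon)). \tag{24}
$$

Let $t=d/(21\varepsilon)\le1/21$. The map $r\mapsto r+t(r-a_0)_+$ sends $\Omega$ onto $\Omega'=\Omega_{(1+t)\varphi}$. Outside $\Omega_0$, it stretches the radial direction by $\alpha=1+t$ and the angular direction by $\gamma=1+t(1-a_0/r)\in[1,\alpha]$. Its area Jacobian $j$ on $\Gamma$ satisfies
$$
1\le j\le j^2=\alpha^2\gamma^2\nu_x^2+\gamma^2\nu_r^2+\alpha^2\nu_\theta^2\le1+9t(1-\nu_r^2)+3t\Big(1-\frac{a_0}r\Big).
$$
By (18), $\operatorname{surf}(\Omega')\le\operatorname{surf}(\Omega)+21t\varepsilon=S$.

Let $u$ be the pullback of $u_{\Omega'}$ to $\Omega$. On $B$, the change of variables multiplies the axial, radial and angular parts of the energy by $\alpha\gamma\ge1+t$, $\gamma/\alpha\ge1-t$ and $\alpha/\gamma\ge1$, respectively. Since $\nabla U=g'e_x$ on $B$,
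$$
F(\Omega')\ge J(\Omega,u)+t\int_B\big((\partial_xu)^2-(\partial_ru)^2\big)\ge J(\Omega,u)+t\Big(\tfrac12E(\Omega)-\int_\Omega|\nabla(u-U)|^2\Big).
$$
By (3), the last integral is at most $2(J(\Omega,u)-F(\Omega))+2(J(\Omega,U)-F(\Omega))$. Using $2t\le1$ and (24), we obtain for small $\varepsilon$
$$
F(\Omega')\ge F(\Omega)+\frac t4G(\varepsilon)=F(\Omega)+\frac{G(\varepsilon)}{84\varepsilon}\,d>F(\Omega)+\lambda d .
$$
This contradicts (23). ∎

**Step 5. A compact class of graphs.** Set
$$
\omega(x)=4\Big(\frac{\ell}{\min(x,\ell-x)}\Big)^{1/4}\in L^3(\Sigma),\qquad H=\operatorname{diag}(a_0,1/a_0).
$$
By [8, Chapter 9], there is $C_0$ such that $\|\varphi\|_{W^{2,3}}\le C_0\|\operatorname{div}(H\nabla\varphi)\|_3$ for $\varphi\in H_0^1(\Sigma)$, whenever the right-hand side is finite. Put $M=2C_0\|\omega\|_3$ and
$$
\mathcal K=\{\varphi\in H^1_0(\Sigma):\ \|\varphi\|_{W^{2,3}}\le M,\ \|\nabla\varphi\|_2\le\tau\},\qquad\mathcal K_+=\{\varphi\in\mathcal K:\ \varphi\ge0\}.
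$$
These sets are convex, bounded in $C^{1,1/3}$ and compact in $C^1$. By compactness, $\eta=\sup_{\mathcal K}\|\varphi\|_{C^1}$ tends to $0$ with $\tau$. We fix $\tau$, independently of $\varepsilon$, so that $\eta$ meets the finitely many smallness conditions below.

Choose a smooth function $\chi(r)$ with $\chi=0$ for $r\le a_0/2$ and $\chi(a_0)=1$. For $\varphi\in\mathcal K_+$, the map $r\mapsto r+\chi(r)\varphi(y)$ is a diffeomorphism from $\Omega_0$ onto $\Omega_\varphi$ that fixes both ends. It transforms $J(\Omega_\varphi,\cdot)$ into
$$
J_\varphi(u)=\int_{\Omega_0}\mathbb A(r,\varphi,\nabla\varphi)\nabla u\cdot\nabla u+\kappa\int_\Sigma W(\varphi,\nabla\varphi)\,u^2\,dy+\kappa_r\int_{\Gamma_o}u^2. \tag{25}
$$
The matrix $\mathbb A$, written in the cylindrical frame, is smooth in its arguments, and $\mathbb A(r,0,0)=\mathrm{Id}$. In particular $F(\Omega_\varphi)$ is continuous on $\mathcal K_+$ for the $C^1$ topology.

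**Lemma 5.** *Uniformly for $\varphi\in\mathcal K_+$, the pullback $\hat u$ of $u_{\Omega_\varphi}$ is Hölder continuous and satisfies $|\nabla\hat u|\le C\mathsf d^{-1/8}$, where $\mathsf d$ is the distance to the two circular edges of $\Omega_0$.*

*Proof.* Denote by $W^{1,p}_i$ the functions of $W^{1,p}(\Omega_0)$ that vanish on $\Gamma_i$. The weak Laplacian is an isomorphism from $W_i^{1,24}$ onto $(W_i^{1,24/23})^*$. Indeed, odd reflection at $x=0$ and even reflection at $x=\ell$ reduce this assertion to the standard $L^p$ theory of the Neumann problem on the product of a disc and a circle, which has smooth boundary.

The isomorphism persists for $-\operatorname{div}(\mathbb A\nabla\cdot)$ when $\eta$ is small. The conormal data of $\hat u$ are bounded, since $0\le\hat u\le1$. Hence $\hat u$ is bounded in $W^{1,24}\subset C^{0,7/8}$.

The coefficients and the conormal data are then bounded in $C^{0,1/3}$. For a small fixed $c$, the ball of radius $c\mathsf d$ around any point meets at most one face of $\Omega_0$. We apply in this ball the rescaled $C^{1,1/3}$ Schauder estimate for equations in divergence form, in its interior, Dirichlet or conormal version ([8, §8.11], [9]). At the center it gives
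$$
|\nabla\hat u|\le C(\mathsf d^{-1}\operatorname{osc}\hat u+1)\le C\mathsf d^{-1/8}. \qquad ∎
$$

**Step 6. Replacing an arbitrary fin by a graph.**

**Lemma 6.** *There is $\lambda>0$ such that, for small $\varepsilon$ and every fin with $\operatorname{surf}(\Omega)\le S$, some $\varphi\in\mathcal K_+$ satisfies*
$$
d:=\operatorname{surf}(\Omega)-\operatorname{surf}(\Omega_\varphi)\ge0,\qquad F(\Omega)\le F(\Omega_\varphi)+\lambda d .
$$
*Moreover, $d=0$ only if $\Omega=\Omega_\varphi$.*

*Proof.* Let $m(y)$ be the length of the radial section $\{r>a_0:(x,r,\theta)\in\Omega\}$. By (20), $\int_\Sigma\omega m\le C\sqrt\varepsilon$.

*Choice of the graph.* We look for $\varphi\in\mathcal K$ and a function $\xi$ such that
$$
-\operatorname{div}W_p(\varphi,\nabla\varphi)=\omega\xi,\qquad|\xi|\le1,\qquad\xi\,(m-\varphi)=|m-\varphi|. \tag{26}
$$
Write $W_p(z,p)=Hp+Y(z,p)$, where $Y$ and its differential vanish at the origin. Given $\psi\in\mathcal K$, let $\varphi$ minimize over $H_0^1(\Sigma)$ the strictly convex functional
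$$
\int_\Sigma\Big(\tfrac12H\nabla\varphi\cdot\nabla\varphi+Y(\psi,\nabla\psi)\cdot\nabla\varphi+\omega|\varphi-m|\Big).
$$
Its Euler equation is $-\operatorname{div}(H\nabla\varphi+Y(\psi,\nabla\psi))=\omega\xi$, with $\xi$ as in (26). We apply the elliptic estimate, and we also test the equation with $\varphi$, using $\xi\varphi\le m$. This gives
$$
\|\varphi\|_{W^{2,3}}\le C_0(\|\omega\|_3+C\eta M)\le M,\qquad\|\nabla\varphi\|_2\le C\eta\tau+C\varepsilon^{1/4}\le\tau,
$$
provided $\eta$, and then $\varepsilon$, are small.

For two data $\psi_1,\psi_2$ we have $(\xi_1-\xi_2)(\varphi_1-\varphi_2)\le0$. Hence $\|\nabla(\varphi_1-\varphi_2)\|_2\le C\eta\|\nabla(\psi_1-\psi_2)\|_2$. So $\psi\mapsto\varphi$ is a contraction of the closed subset $\mathcal K$ of $H_0^1$, and its fixed point solves (26).

On $\{\varphi<0\}$ we have $\xi=1$. Since $W_p(z,p)\cdot p\ge0$, testing (26) with $\min(\varphi,0)$ shows that $\varphi\ge0$.

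*Comparison of the surfaces.* For $r\ge a_0$, define a unit vector field $\mathbf N$ by its cylindrical components
$$
N_x=-\frac{W_{p_1}(\varphi,\nabla\varphi)}r,\qquad N_\theta=-W_{p_2}(\varphi,\nabla\varphi),\qquad N_r=\sqrt{1-N_x^2-N_\theta^2}.
$$
Extend it into $\Omega_0$ by the same formulas, multiplied by $\chi(r)$. This field is continuous, locally $W^{1,3}$, and equal to the outer normal on $\Gamma(\Omega_\varphi)$. By (26), for $r>a_0$,
$$
r\operatorname{div}\mathbf N=\omega\xi+\partial_r(rN_r),\qquad \partial_r(rN_r)=N_r+\frac{N_x^2}{N_r}\in[0,2]. \tag{27}
$$
Let $\Theta=\mathbf 1_\Omega-\mathbf 1_{\Omega_\varphi}$. If $w$ is continuous and locally $H^1$ on the closed slab, the divergence theorem gives
$$
\int_\Gamma w-\int_{\Gamma(\Omega_\varphi)}w=\int_\Gamma w\,(1-\mathbf N\cdot\nu)+\int\Theta\operatorname{div}(w\mathbf N). \tag{28}
$$
Put $\mathcal T=\int_\Gamma(1-\mathbf N\cdot\nu)\ge0$ and $e(y)=\int_{a_0}^\infty|\Theta|\,dr$. Taking $w=1$ and using (26) and (27), we get
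$$
d\ge\mathcal T+\int_\Sigma\omega|m-\varphi|-2\int_\Sigma e .
$$

Let $Z$ be the set of $y$ whose radial section is not, up to a null set, the interval $(a_0,a_0+m(y))$. Outside $Z$ we have $e=|m-\varphi|$, and on $Z$ we have $e\le|m-\varphi|+2\varphi$.

By one-dimensional slicing [3, §3.11], almost every ray over $Z$ enters $\Omega$ at a point of $\Gamma$ where $\nu_r<0$. At such a point $1-\mathbf N\cdot\nu\ge1/2$, because $\eta$ is small. Radial projection therefore gives $\mathcal T\ge a_0|Z|/2$.

Since $\varphi$ vanishes on $\partial\Sigma$, we have $\omega\varphi\le C\eta$. Also $\omega\ge4$. Consequently
$$
d\ge\mathcal T+\int_\Sigma(\omega-2)e-C\eta|Z|\ge\frac12\mathcal T+\frac12\int_\Sigma\omega e. \tag{29}
$$
Thus $d\ge0$. If $d=0$, the two Lipschitz sets agree almost everywhere and hence coincide.

*Comparison of the fluxes.* Extend the temperature of $\Omega_\varphi$ by
$$
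\tilde u=\zeta(r)\,u_{\Omega_\varphi}\big(x,\min(r,a_0+\varphi(y)),\theta\big),
$$
where $\zeta$ is a cutoff equal to $1$ for $r\le2a_0$ and to $0$ for $r\ge3a_0$. By Lemma 5, $|\nabla\tilde u|^2\le C\omega$. Applying (28) with $w=\tilde u^2$, and then (27), we obtain
$$
\begin{aligned}
F(\Omega)-F(\Omega_\varphi)&\le J(\Omega,\tilde u)-J(\Omega_\varphi,\tilde u)\\
&\le\kappa\mathcal T+\int\Theta\,\big(|\nabla\tilde u|^2+\kappa\operatorname{div}(\tilde u^2\mathbf N)\big)\le\kappa\mathcal T+C\int_\Sigma\omega e .
\end{aligned}
$$
Inequality (29) concludes the proof. ∎

**Step 7. Existence, uniqueness and symmetry.** Apply Lemma 6 to a maximizing sequence. A subsequence of the resulting functions converges in $C^1$ to some $\varphi\in\mathcal K_+$. The fin $\Omega_\varphi$ is admissible and satisfies (23). By Lemma 4, it solves (5).

Now let $\Omega$ be any solution. The graph fin provided by Lemma 6 satisfies (23), so its lateral surface is $S$. This forces $d=0$. Hence every solution is of the form $\Omega_\varphi$ with $\varphi\in\mathcal K_+$, and has lateral surface $S$.

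Consider two solutions, written as $\Omega_{\varphi+\psi}$ and $\Omega_{\varphi-\psi}$. By convexity, $\varphi\in\mathcal K_+$. The Hessian of $W$ at the origin is $\operatorname{diag}(0,a_0,1/a_0)$. For small $\eta$, Poincaré's inequality therefore gives
$$
2S-2\operatorname{surf}(\Omega_\varphi)\ge\int_\Sigma\Big(H\nabla\psi\cdot\nabla\psi-C\eta(\psi^2+|\nabla\psi|^2)\Big)\ge c\|\nabla\psi\|_2^2. \tag{30}
$$

Let $\hat u$ be the pullback of $u_{\Omega_\varphi}$. Since $\mathsf d\ge a_0-r$, Lemma 5 shows that $\int_0^{a_0}|\nabla\hat u|^2dr\le C$ for every $y$. Taking second differences in (25), we find
$$
2V(S)-2F(\Omega_\varphi)\le J_{\varphi+\psi}(\hat u)+J_{\varphi-\psi}(\hat u)-2J_\varphi(\hat u)\le C\|\nabla\psi\|_2^2 .
$$
Thus $\Omega_\varphi$ is admissible and satisfies (23) with $\lambda=C/c$, which does not depend on $\varepsilon$. Lemma 4 gives $\operatorname{surf}(\Omega_\varphi)=S$, and then $\psi=0$ by (30).

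The solution is therefore unique. Since the problem is invariant under rotations about the axis, the solution is axisymmetric. ∎

## 4 Comments and conclusion

### 4.1 Consequences for oscillating profiles and for the volume constraint

Let $S>S^*$. The oscillating profiles constructed in [10] keep a fixed positive area in a shell $\{s_n<\rho\le Cs_n\}$, with $s_n\to0$. By (8) and (15), no such sequence is maximizing in three dimensions.

Theorem 2 also bounds from below the slopes of nearly optimal profiles. An axisymmetric fin with $|a'|\le P$ has area $O(1/\log P)$ in $R_s$ when $s=1/(P\log P)$. Hence, for $S>S^*$ and as $P\to\infty$, all such admissible fins satisfy
$$
V(S)-F(\Omega)\ge\frac{\kappa^2(S-S^*)^2-o(1)}{4a_0\log P}.
$$
A profile that comes within a small $\delta$ of the optimal value must therefore have slopes exponentially large in $1/\delta$.

Finally, apply Lemma 3 to $\Omega_0$ with an arbitrary $m$ (and $S$ large enough), and then apply Lemma 1. This produces fins whose volume tends to $\pi a_0^2\ell$ and whose flux is at least $F(\Omega_0)+\kappa m-o(1)$. The flux is thus unbounded under every volume bound larger than $\pi a_0^2\ell$, as in the one-dimensional model.

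### 4.2 Conclusion and perspectives

Under $(\mathbf H_1)$ and $(\mathbf H_2)$, the rim of the inlet governs both regimes of Problem (5). For a small excess of surface, the logarithmic singularity of the temperature gradient there makes thickening more profitable than roughening, and a unique regular optimum exists. For a large excess, the remaining surface is best kept at the inlet temperature. This can be done only in the limit, by spreading it over more and more scales near the rim.

Three questions remain open. We do not know whether a solution exists for every $S\le S^*$, nor whether solutions remain axisymmetric beyond the range of Theorem 3. It would also be useful to estimate $S^*$ and $D_*$, which are characterized here only variationally, in terms of the Biot number $\kappa a_0$ and the aspect ratio $\ell/a_0$.
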